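\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Jd}{\widetilde{\mathcal{J}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\cbf}{\mathbf{c}}
\renewcommand{\epsilon}{\varepsilon}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[Worst-case rates for a particle mean-field game]
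{Worst-case convergence rates for Nash equilibria in the particle
approximation of one-dimensional mean-field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the particle approximation of first-order planning problems due to
Di Francesco, Duisembay, Gomes, and Ribeiro, without their assumption that the
potential is concave. We work on the torus, with a quadratic Hamiltonian, the
coupling $m^\theta$, $0<\theta\le1$, and initial and terminal densities bounded
above and away from zero.
First, for potentials bounded in $C^{1,\alpha}$ in space, $0<\alpha\le1$, we
prove that every open-loop Nash equilibrium of the $N$-particle game is within
$O(N^{-\alpha\theta/(1+\alpha+\theta)})$ of the continuum density in $L^2$.
Next, we show that this rate cannot be improved for $\alpha<1$, even for uniform
data and in the Wasserstein distance. The potentials in our examples depend on
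$N$ and lie in a fixed ball of $C^{1,\alpha}$.
Over the same ball, global minimizers have the smaller error $O(N^{-1/2})$,
whereas strict local minimizers can stay at a fixed distance from the continuum
density.
\end{abstract}

\maketitle

\section{Introduction}

Mean-field games (MFGs), introduced in \cite{LL,HMC}, describe the equilibria of
large populations of competing agents. In one dimension, the agents can be
ordered, and the density around each of them can be read from the distances to
its two neighbors. Di Francesco, Duisembay, Gomes, and Ribeiro \cite{DDGR} used
this observation to approximate planning problems by systems of $N$ particles.
Here, we determine how accurate the Nash equilibria of these systems are when
the potential is not concave.

Let $\T=\R/\Z$, $T>0$, and $0<\theta\le1$. We consider the system
\begin{equation}\label{eq:mfg}
\begin{cases}
-u_t+\frac12u_x^2+V(x,t)=m^\theta,\\
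m_t-(mu_x)_x=0,
\end{cases}
\end{equation}
in $\T\times(0,T)$, where $m(\cdot,0)$ and $m(\cdot,T)$ are given. We use its
variational formulation, written in terms of the cumulative distribution
function (CDF) as in \cite{BFG}. For the relation between minimizers and weak
solutions of planning problems, see \cite{GMST,OPS}. A \emph{path} is a function
$F$ on $\R\times[0,T]$ such that $F-x\in W^{1,1}(\T\times(0,T))$ and $F_x\ge0$.
Its density is $F_x$ and its flux is $-F_t$.

\begin{prob}\label{prob:cont}
Given $F_0$ and $F_T$, find a path $F$ with $F(\cdot,0)=F_0$ and
$F(\cdot,T)=F_T$ that minimizes
\[
\J(F)=\int_0^T\!\!\int_\T\left(\frac{F_t^2}{2F_x}
+\frac{F_x^{1+\theta}}{1+\theta}-VF_x\right)dx\,dt .
\]
Where $F_x=0$, the first term is $0$ if $F_t=0$ and $+\infty$ otherwise.
\end{prob}

The functional $\J$ is convex for every $V$, and the optimal density, $m=F_x$,
is unique. In terms of the inverse of $F$, this is \cite[Problem 2.1]{DDGR}. On
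the torus, adding a constant to $F_T$ changes the net rotation of the agents. If
only the two densities are prescribed, one also minimizes over that constant.
Our upper bounds hold for any fixed choice of it, and our examples use the
optimal one.

A \emph{configuration} of $N$ particles is a sequence $\xbf=(x_i)_{i\in\Z}$ in
$H^1(0,T)$ with $x_{i-1}\le x_i$ and $x_{i+N}=x_i+1$. We set
\[
\ell_i=x_i-x_{i-1},\qquad R_i=\frac1{N\ell_i},\qquad
G(r)=\frac{r^\theta}{1+\theta},\qquad
p(r)=r^2G'(r)=\frac{\theta\, r^{1+\theta}}{1+\theta}.
\]
If all the gaps $\ell_i$ are positive at all times, we say that $\xbf$ is
\emph{collision-free}. In that case, the discrete density $m^\xbf$ equals $R_i$
on $[x_{i-1},x_i)$, and the discrete CDF $F^\xbf$ is the piecewise affine
function with $F^\xbf(x_i(t),t)=i/N$. The planning conditions are
\begin{equation}\label{eq:bc}
x_i(0)=F_0^{-1}(i/N),\qquad x_i(T)=F_T^{-1}(i/N).
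\end{equation}
The following two problems were posed in \cite{DDGR}.

\begin{prob}\label{prob:min}
Among the configurations that satisfy \eqref{eq:bc}, minimize
\[
\Jd(\xbf)=\frac1N\sum_{i=1}^N\int_0^T
\Big(\tfrac12\dot x_i^2+G(R_i)-V(x_i,t)\Big)dt .
\]
\end{prob}

\begin{prob}\label{prob:nash}
Find an (open-loop) Nash equilibrium; that is, a configuration of finite cost
satisfying \eqref{eq:bc} in which each $x_i$ minimizes
\[
\int_0^T\Big(\tfrac12\dot x_i^2+G(R_i)+G(R_{i+1})-V(x_i,t)\Big)dt
\]
among the trajectories with the same endpoints that lie between $x_{i-1}$ and
$x_{i+1}$.
\end{prob}

Both problems lead to the system
\begin{equation}\label{eq:EL}
\ddot x_i=N\big(p(R_{i+1})-p(R_i)\big)-V_x(x_i,t).
\end{equation}
A \emph{critical configuration} is a collision-free $C^2$ solution of
\eqref{eq:EL}. If $V$ is concave in $x$, then $\Jd$ is convex. In that case,
minimizers, equilibria, and critical configurations coincide, and they are
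unique by \cite[Proposition 3.2]{DDGR}. However, a concave potential on $\T$ does
not depend on $x$. Moreover, none of the three potentials used to test the
accuracy of the method in \cite{DDGR} is concave. Convergence and error
estimates were left open in that paper. Because Problem \ref{prob:cont} is
convex for every $V$, one might expect concavity to be irrelevant for large $N$.
We show that, without it, the three discrete notions of solution have different
worst-case errors.

Several related results are known. In \cite{Sar}, Sarrazin proved the
convergence of global minimizers for another non-convex Lagrangian scheme, in
which congestion is regularized by a Moreau envelope. M\'esz\'aros and Osborne
\cite{MO} obtained rates for a particle method with non-local couplings under
displacement monotonicity, which for a potential term amounts to the concavity
above. Liu and Wang \cite[Remark 2]{LW} observed formally that smooth stationary
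flow maps with positive density are global minimizers, although the Lagrangian
action is not convex. The convergence of Nash equilibria was studied in
\cite{FS} for first-order games with non-local couplings and in \cite{Car} for
second-order games whose couplings become local. To our knowledge, neither an
upper nor a lower bound was available for Problem \ref{prob:nash} with a
non-concave potential.

We fix $M_0\ge1$ and denote by $\cC$ the set of Lipschitz functions $A:\R\to\R$
with $A(x+1)=A(x)+1$ and $M_0^{-1}\le A'\le M_0$. We make two assumptions.
\begin{itemize}
\item[(A1)] $F_0,F_T\in\cC$ and $\|F_T-F_0\|_\infty\le M_0$.
\item[(A2)] $V$ and $V_x$ are continuous on $\T\times[0,T]$, $|V_x|\le K$, and
\[
|V_x(x,t)-V_x(y,t)|\le\omega(|x-y|)\qquad\text{for }x\ne y,
\]
where $\omega$ is non-decreasing and $\omega(s)/s$ is non-increasing on
$(0,\infty)$.
\end{itemize}
Every $V\in C^1$ satisfies (A2) with $\omega(0^+)=0$. For $0\le\alpha\le1$, let
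$\V_{\alpha,K}$ be the set of potentials that satisfy (A2) with
$\omega(s)=Ks^\alpha$, and let
\[
\beta=\frac{\alpha\theta}{1+\alpha+\theta}\in\Big[0,\frac13\Big].
\]
We write $W_1$ for the $1$-Wasserstein distance on $\T$. Our main result is the
following lower bound.

\begin{thm}\label{thm:lower}
Let $0<\theta\le1$, $0\le\alpha<1$, $T>0$, and $F_0(x)=F_T(x)=x$. There are
$K,c,N_0>0$, depending only on $\alpha,\theta,T$, such that the following
statements hold for every $N\ge N_0$.
\begin{itemize}
\item[(i)] There are a smooth $V\in\V_{\alpha,K}$ and a Nash equilibrium $\xbf$
such that
\[
\int_0^TW_1\big(m^\xbf(\cdot,t),m(\cdot,t)\big)\,dt\ge cN^{-\beta},
\qquad \Jd(\xbf)-\min\Jd\ge cN^{-2\beta}.
\]
\item[(ii)] There are a smooth $V\in\V_{\alpha,K}$ and a critical configuration
$\xbf$ satisfying \eqref{eq:bc} such that
\[
\int_0^TW_1\big(m^\xbf(\cdot,t),m(\cdot,t)\big)\,dt\ge c .
\]
\end{itemize}
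In both cases, $V$ depends on $N$, $m$ is the optimal density for this $V$, and
$\xbf$ is a strict local minimizer for Problem \ref{prob:min} in the uniform
norm.
\end{thm}

In particular, for every large $N$, Problem \ref{prob:nash} can have more than
one solution and need not be equivalent to Problem \ref{prob:min}. The next
theorem gives the matching upper bound.

\begin{thm}\label{thm:upper}
Let $0<\theta\le1$ and $N\ge\max\{3,8/T\}$, and assume (A1)--(A2). Let $\xbf$ be
a configuration satisfying \eqref{eq:bc}. Then
\begin{equation}\label{eq:upper}
\|m^\xbf-m\|_{L^2(\T\times(0,T))}^2+\big|\Jd(\xbf)-\min\J\big|
\le C\Big(\eta^2+\frac1N\Big)
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $\xbf$ solves Problem \ref{prob:min} and $\eta=0$;
\item[(b)] $\xbf$ is critical, all its gaps are at most $h$, and
$\eta=\omega(h)$;
\item[(c)] $\xbf$ is a Nash equilibrium, $\epsilon>0$, and
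$\eta=\omega(\epsilon)+N^{-\theta}\epsilon^{-1-\theta}$.
\end{itemize}
The constant $C$ depends only on $\theta,T,M_0,K$, and it grows at most
polynomially in $K$.
\end{thm}

No regularity or positivity of $m$ is assumed for $0<t<T$. For a fixed
$V\in C^1$, the choice $\epsilon=N^{-\theta/(2+\theta)}$ shows that the densities
of all Nash equilibria converge to $m$. For $V\in\V_{\alpha,K}$, the choice
$\epsilon=N^{-\theta/(1+\alpha+\theta)}$ gives $\eta=(K+1)N^{-\beta}$. Hence, the
two theorems have the following consequence.

\begin{cor}\label{cor:sharp}
Let $0<\theta\le1$, $0\le\alpha\le1$, and $N\ge\max\{3,8/T\}$. If (A1) holds and
$V\in\V_{\alpha,K}$, every Nash equilibrium satisfies
\[
\|m^\xbf-m\|_{L^2}\le CN^{-\beta},\qquad \Jd(\xbf)-\min\Jd\le CN^{-2\beta}.
\]
If $\alpha<1$ and $K$ is large enough, both orders are attained in the worst
case over $\V_{\alpha,K}$, already for uniform data.
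\end{cor}

For $\alpha=1$, we obtain a weaker form of optimality. The exponent
$\theta/(2+\theta)$, which is $1/3$ for the linear coupling, is the best possible
among estimates whose constant is polynomial in $K$ (Proposition
\ref{pro:endpoint}).

The exponent can be understood as follows. System \eqref{eq:EL} sees $V_x$ only
at the particles. Thus, a step of height $h^{1+\alpha}$ can be hidden in each gap
of length $h$, and $1/h$ such steps add up to a difference of potential
$h^\alpha$, to which the continuum density responds. A single agent does not
profit from a step if the congestion cost $(Nh)^{-\theta}$ of crossing the gap
exceeds its height. This holds up to $h\approx N^{-\theta/(1+\alpha+\theta)}$,
where $h^\alpha\approx N^{-\beta}$. The main work in the construction is to
produce such large gaps from uniform data, in a fixed time, with forces bounded
in $C^\alpha$.

The effect is analogous to pinning in the Frenkel--Kontorova model \cite{AL},
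and our upper bound borrows from that theory the comparison of a configuration
with its translates. The fact that a continuous ordered family of critical
points consists of minimizers (see \cite{SL}) and the local optimality criterion
for $L$-convex functions \cite{Mur} are the models for Proposition
\ref{pro:layers}. The new step is Lemma \ref{lem:layer}, in which deviations of
single agents control joint deviations across arbitrarily large gaps.

Section \ref{sec:comparison} compares the discrete and continuum problems, and
Section \ref{sec:estimates} contains uniform estimates. We prove Theorem
\ref{thm:upper} in Section \ref{sec:upper} and Theorem \ref{thm:lower} in
Section \ref{sec:lower}.

\section{Optimality conditions and discrete-to-continuum comparison}
\label{sec:comparison}

In this section, we show that equilibria are critical and that the discrete and
continuum optimal values differ by $O(1/N)$. Up to the end of Section
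\ref{sec:upper}, the hypotheses of Theorem \ref{thm:upper} are in force, and $C$
denotes constants with the dependence stated there. Subtracting $V(0,t)$ from
$V$ changes $\J$ and $\Jd$ by the same constant, so we assume that $|V|\le K$.
We write
\[
S=N\Jd,\qquad w(\ell)=G\Big(\frac1{N\ell}\Big)=\frac{(N\ell)^{-\theta}}{1+\theta},
\qquad w(0)=+\infty .
\]
The function $w$ is positive, decreasing, and convex, and $w'(\ell_i)=-Np(R_i)$.

Problems \ref{prob:cont} and \ref{prob:min} have solutions by the direct method.
In the first, $\J$ is convex and lower semicontinuous, and it controls $F_x$ in
$L^{1+\theta}$ and $F_t$ in $L^{2(1+\theta)/(2+\theta)}$. In the second, we use
weak compactness in $H^1$ and Fatou's lemma. Every solution of Problem
\ref{prob:min} is a Nash equilibrium.

\subsection{Optimality conditions for the game}

\begin{lem}\label{lem:critical}
Every Nash equilibrium is a critical configuration.
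\end{lem}

\begin{proof}
Suppose that $x_i(t_0)=x_k(t_0)$ for some $i<k$, and take $i$ minimal and $k$
maximal. By (A1), $0<t_0<T$. Near $t_0$, the gaps $\ell_i$ and $\ell_{k+1}$ are
bounded away from zero. Hence, agent $k$ may use $x_k+s\varphi$, where
$\varphi\ge0$ is smooth and supported near $t_0$ and $s>0$ is small. Letting
$s\downarrow0$, with monotone convergence for the difference quotients of
$w(\ell_k+s\varphi)$, we get
\[
\ddot x_k\le C'-Np(R_k)
\]
in the sense of distributions near $t_0$, for some $C'$ depending on $\xbf$.
Moving agent $i$ to the left gives $\ddot x_i\ge-C'$ in the same way. Because
$R_k(t)\to+\infty$ as $t\to t_0$, the function $x_k-x_i$ is strictly concave
near $t_0$. This is impossible, as it has a minimum at $t_0$. Thus, $\xbf$ is
collision-free. Two-sided variations now give \eqref{eq:EL}, whose right-hand
side is continuous.
\end{proof}

\subsection{Dependence on the planning conditions}

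We call $(A,B)$ an \emph{admissible pair} if $A,B\in\cC$ and
$\|A-B\|_\infty\le M_0+2$. Let $\I(A,B)$ and $\I_N(A,B)$ be the optimal values of
Problems \ref{prob:cont} and \ref{prob:min} with data $(A,B)$.

\begin{lem}\label{lem:data}
Let $0<\tau\le T/4$, and let $(A,B)$ and $(\tilde A,\tilde B)$ be admissible pairs
with $\|A-\tilde A\|_\infty\le\tau$ and $\|B-\tilde B\|_\infty\le\tau$. Then
\[
|\I(A,B)-\I(\tilde A,\tilde B)|+|\I_N(A,B)-\I_N(\tilde A,\tilde B)|\le C\tau .
\]
\end{lem}

\begin{proof}
Let $F$ be optimal for $(A,B)$. By comparison with the affine interpolation
between $A$ and $B$, the first two terms of $\J(F)$ are at most $C$. By the
Cauchy--Schwarz inequality, $\|F_t\|_{L^1}\le C$.

Let $\nu:[\tau,T-\tau]\to[0,T]$ be the increasing affine bijection; it satisfies
$|\nu(t)-t|\le\tau$. Set $\hat F(\cdot,t)=F(\cdot,\nu(t))$ on $[\tau,T-\tau]$. On
the two remaining intervals, let $\hat F$ interpolate affinely from $\tilde A$
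to $A$ and from $B$ to $\tilde B$. There, $|\hat F_t|\le1$ and
$M_0^{-1}\le\hat F_x\le M_0$, so these intervals contribute $O(\tau)$. The change
of time multiplies the first two terms of $\J(F)$ by $1+O(\tau)$. After an
integration by parts in $x$, we see that the potential term changes by at most
\[
C\tau+K\int_\tau^{T-\tau}\|F(\cdot,\nu(t))-F(\cdot,t)\|_{L^1(\T)}\,dt
\le C\tau+2K\tau\|F_t\|_{L^1}.
\]
Thus, $\I(\tilde A,\tilde B)\le\J(\hat F)\le\I(A,B)+C\tau$, and we can exchange
the two pairs.

For $\I_N$, we apply the same construction to the trajectories of an optimal
configuration. On the two end intervals, the speeds are at most $M_0$ and the
gaps are at least $1/(M_0N)$. For the potential term, we use
$\int|x_i(\nu(t))-x_i(t)|\,dt\le2\tau\|\dot x_i\|_{L^1}$ and the bound on the
kinetic energy.
\end{proof}

\subsection{From paths to particles and back}

Let $F$ be a path that is smooth with $F_x>0$, or is the CDF of a
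collision-free $C^1$ configuration. If $X(\cdot,t)$ is the inverse of
$F(\cdot,t)$, the change of variables $z=F(x,t)$ gives
\begin{equation}\label{eq:lagr}
\J(F)=\int_0^T\!\!\int_0^1\Big(\tfrac12X_t^2+G(1/X_z)-V(X,t)\Big)dz\,dt .
\end{equation}
From now on, $\I=\I(F_0,F_T)$ and $\I_N=\I_N(F_0,F_T)$.

\begin{lem}\label{lem:values}
Every collision-free $C^1$ configuration satisfies
\begin{equation}\label{eq:interp}
\J(F^\xbf)\le\Jd(\xbf)+KT/N .
\end{equation}
Moreover, $|\I_N-\I|\le C/N$.
\end{lem}

\begin{proof}
For $F=F^\xbf$, the function $X$ is affine in $z$ on each interval
$[(i-1)/N,i/N]$. By convexity, the kinetic term in \eqref{eq:lagr} is at most the
discrete one. The congestion terms are equal. At each time, the potential terms
differ by at most $\frac KN\sum_{i=1}^N\ell_i=K/N$. This proves
\eqref{eq:interp}. If \eqref{eq:bc} holds, the end values of $F^\xbf$ belong to
$\cC$ and are within $1/N$ of $F_0$ and $F_T$. Taking a minimizer $\xbf$ and
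using Lemmas \ref{lem:critical} and \ref{lem:data}, we get $\I\le\I_N+C/N$.

For the converse, the proof of Lemma \ref{lem:data} with $\tau=1/N$ provides a
path $\hat F$ that equals $F_0$ near $t=0$, equals $F_T$ near $t=T$, and
satisfies $\J(\hat F)\le\I+C/N$. We extend it constantly in time and set
$F=(1-\delta)\hat F*\varrho_\delta+\delta x$, where $\varrho_\delta$ is an even
mollifier in $(x,t)$. Then $F$ is smooth and $F_x>0$. For small $\delta$, its end
values belong to $\cC$ and are within $1/N$ of $F_0$ and $F_T$. Furthermore,
$\J(F)\le\I+C/N$, by Jensen's inequality for the first two terms and the $L^1$
convergence of the densities for the third.

For $0\le s\le1/N$, let $y_i^s(t)=X(s+i/N,t)$. By \eqref{eq:lagr} and Jensen's
inequality for the convex function $\xi\mapsto G(1/\xi)$,
\[
N\int_0^{1/N}\Jd(\ybf^s)\,ds\le\J(F).
\]
Hence, $\Jd(\ybf^s)\le\I+C/N$ for some $s$. The configuration $\ybf^s$ satisfies
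the planning conditions for the pair $(F(\cdot,0)-s,F(\cdot,T)-s)$. Lemma
\ref{lem:data} with $\tau=2/N$ yields $\I_N\le\I+C/N$.
\end{proof}

\section{Uniform estimates}\label{sec:estimates}

In this section, we bound the discrete densities and quantify the convexity of
$\J$. For $V_x=0$, a density bound follows from the displacement convexity
proved in \cite{DDGR}; for the continuum problem, see \cite{LS}. To allow a
potential, we double the variables, in the spirit of \cite{IL}.

\begin{lem}\label{lem:density}
Define $M$ by $p(M)=p(M_0)+K+1$. Every critical configuration that satisfies
\eqref{eq:bc} has $R_i(t)\le M$ for all $i$ and $t$.
\end{lem}

\begin{proof}
For $1\le k\le N$, define $r_k\in[M_0,M]$ by
$p(r_k)=p(M_0)+(K+1)(1-k/N)$, and let $\bar\ell_k=1/(Nr_k)$. We claim that
\[
E(i,k,t)=x_{i+k}(t)-x_i(t)-\sum_{n=1}^k\bar\ell_n\ge0
\qquad\text{for }0\le k\le N .
\]
The case $k=1$ proves the lemma. Because $\bar\ell_n\le1/(NM_0)$, the claim holds
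for $k\in\{0,N\}$ and for $t\in\{0,T\}$. Since $E$ is periodic in $i$, if the
claim fails, $E$ has a negative minimum at a point with $0<k<N$ and $0<t<T$.
Comparing $(i,k)$ with $(i,k+1)$, $(i,k-1)$, $(i-1,k+1)$, and $(i+1,k-1)$, we
find
\[
\ell_{i+k+1}\ge\bar\ell_{k+1},\qquad \ell_{i+k}\le\bar\ell_k,\qquad
\ell_i\ge\bar\ell_{k+1},\qquad \ell_{i+1}\le\bar\ell_k .
\]
Therefore, \eqref{eq:EL} gives
\[
\ddot x_{i+k}-\ddot x_i\le2N\big(p(r_{k+1})-p(r_k)\big)+2K=-2,
\]
which contradicts minimality in $t$.
\end{proof}

For two paths $F^1,F^2$ of finite cost with densities $m_1,m_2$, we set
\[
\D(F^1,F^2)=\J(F^1)+\J(F^2)-2\J\Big(\frac{F^1+F^2}2\Big).
\]
The potential does not contribute to $\D$, and the other two terms give
non-negative contributions. The second derivative of $r^{1+\theta}/(1+\theta)$ is
$\theta r^{\theta-1}$, which is non-increasing. Hence,
\begin{equation}\label{eq:defect}
\D(F^1,F^2)\ge\frac\theta4\iint(m_1-m_2)^2\max\{m_1,m_2\}^{\theta-1}\,dx\,dt .
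\end{equation}
On the torus, the density determines the CDF only up to a function of time. We
control that function with the kinetic term.

\begin{lem}\label{lem:cdf}
If $\xbf$ and $\ybf$ are critical configurations that satisfy \eqref{eq:bc},
then
\[
\int_0^T\|F^\xbf(\cdot,t)-F^\ybf(\cdot,t)\|_\infty\,dt
\le C\,\D(F^\xbf,F^\ybf)^{1/2}.
\]
\end{lem}

\begin{proof}
Write $F^1=F^\xbf$, $F^2=F^\ybf$, and $v_j=-F^j_t/m_j$. By Lemma
\ref{lem:density}, $0<m_j\le M$. The kinetic part of $\D$ equals
\[
\iint\frac{m_1m_2}{2(m_1+m_2)}(v_1-v_2)^2\,dx\,dt .
\]
Let $Y(\cdot,t)$ be the inverse of $F^2(\cdot,t)$, and set
\[
a(t)=\int_\T(F^1-F^2)\,m_2\,dx=\int_0^1\big(F^1(Y(z,t),t)-z\big)\,dz .
\]
The last integrand is Lipschitz. For each $t$, the chain rule applies to it for
all but finitely many $z$. Thus, $a'=\int_\T m_1m_2(v_2-v_1)\,dx$. Because
$a(0)=0$, the Cauchy--Schwarz inequality gives $|a(t)|\le C\D^{1/2}$. Finally,
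$a(t)$ is an average of $F^1-F^2$, so
\[
\|F^1(\cdot,t)-F^2(\cdot,t)\|_\infty
\le|a(t)|+\|m_1(\cdot,t)-m_2(\cdot,t)\|_{L^1(\T)}.
\]
We integrate in time and use \eqref{eq:defect}.
\end{proof}

\section{Error estimates}\label{sec:upper}

In this section, we prove Theorem \ref{thm:upper}. First, we consider deviations
in which no particle passes the former position of its neighbor. Then, we split
an arbitrary deviation into deviations of this kind.

\subsection{Deviations by at most one label}

Let $\xbf$ be critical, and define
\begin{align*}
B_i(s)&=w(\ell_i+s)-w(\ell_i)-w'(\ell_i)s,\\
\rho_i(s)&=V(x_i+s,t)-V(x_i,t)-V_x(x_i,t)s .
\end{align*}
The function $B_i$ is non-negative, and it is increasing for $s\ge0$. Suppose
that $\phi_i=\phi_{i+N}\in H_0^1(0,T)$ and that $\xbf+\phi$ is a configuration.
By \eqref{eq:EL}, the terms linear in $\phi$ cancel, and
\begin{equation}\label{eq:expansion}
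S(\xbf+\phi)-S(\xbf)=\sum_{i=1}^N\int_0^T
\Big(\tfrac12\dot\phi_i^2+B_i(\phi_i-\phi_{i-1})-\rho_i(\phi_i)\Big)dt .
\end{equation}

\begin{lem}\label{lem:layer}
Let $\xbf$ and $\eta$ be as in case (b) or (c) of Theorem \ref{thm:upper}, and
let $\phi_i=\phi_{i+N}\in H^1_0(0,T)$. Suppose that $0\le\phi_i\le\ell_{i+1}$ for
all $i$, or that $-\ell_i\le\phi_i\le0$ for all $i$. Then
\[
S(\xbf+\phi)-S(\xbf)\ge-\eta\,\big|\{t:\phi(t)\ne0\}\big| .
\]
\end{lem}

\begin{proof}
The reflection $x_i\mapsto-x_{-i}$, $V(x,t)\mapsto V(-x,t)$ exchanges the two
alternatives, so we treat the first. At each time, $\sum_{i=1}^N\phi_i\le1$. In
case (b), $|\rho_i(\phi_i)|\le\phi_i\,\omega(h)$, and \eqref{eq:expansion} gives
the result.

In case (c), let $\psi_i=(\phi_i-\epsilon)^+$. Agent $i$ does not gain by moving
alone to $x_i+\psi_i$. We apply \eqref{eq:expansion} to each of these $N$
deviations and add the results, obtaining
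\begin{equation}\label{eq:single}
\sum_{i=1}^N\int_0^T\Big(\tfrac12\dot\psi_i^2+B_i(\psi_i)+B_i(-\psi_{i-1})
-\rho_i(\psi_i)\Big)dt\ge0 .
\end{equation}
Now, we compare the integrands in \eqref{eq:expansion} and \eqref{eq:single}.
First, $\dot\phi_i^2\ge\dot\psi_i^2$ almost everywhere. Next, by (A2),
\[
|\rho_i(\phi_i)-\rho_i(\psi_i)|\le\min\{\phi_i,\epsilon\}\,\omega(\phi_i)
\le\phi_i\,\omega(\epsilon)
\]
whenever $\phi_i>0$. The sum of these errors is at most $\omega(\epsilon)$.

It remains to compare the congestion terms. If $\ell_i\le\epsilon$, then
$\phi_{i-1}\le\epsilon$ and $\psi_{i-1}=0$. Moreover, either $\psi_i=0$ or
$\phi_i-\phi_{i-1}\ge\psi_i>0$. In both cases,
\[
B_i(\psi_i)+B_i(-\psi_{i-1})\le B_i(\phi_i-\phi_{i-1}).
\]
If $\ell_i>\epsilon$, then $\ell_i-\psi_{i-1}\ge\epsilon$. Because $w$ is
positive, decreasing, and convex,
\[
B_i(\psi_i)\le|w'(\epsilon)|\,\psi_i,\qquad B_i(-\psi_{i-1})\le w(\epsilon).
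\]
There are at most $1/\epsilon$ such indices in a period. Hence, their total
contribution is at most
\[
|w'(\epsilon)|+\frac{w(\epsilon)}\epsilon=N^{-\theta}\epsilon^{-1-\theta}.
\]
All these errors vanish at the times when $\phi(t)=0$. Subtracting
\eqref{eq:single} from \eqref{eq:expansion} completes the proof.
\end{proof}

\subsection{Arbitrary deviations}

Define the shift of labels by $(\sigma\xbf)_i=x_{i+1}$. By periodicity,
$S(\sigma\xbf)=S(\xbf)$. Moreover, if $\vee$ and $\wedge$ denote the
componentwise maximum and minimum of configurations, then
\begin{equation}\label{eq:submod}
S(\abf\vee\bbf)+S(\abf\wedge\bbf)\le S(\abf)+S(\bbf).
\end{equation}
Indeed, the kinetic and potential terms on the two sides are equal. The $i$-th
gaps of $\abf\vee\bbf$ and $\abf\wedge\bbf$ lie between those of $\abf$ and
$\bbf$ and have the same sum, and $w$ is convex.

\begin{pro}\label{pro:layers}
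Let $\xbf$ and $\eta$ be as in case (b) or (c) of Theorem \ref{thm:upper}. Every
collision-free configuration $\ybf$ that satisfies \eqref{eq:bc} has
\[
\Jd(\xbf)-\Jd(\ybf)\le2\eta\int_0^T
\Big(\|F^\xbf(\cdot,t)-F^\ybf(\cdot,t)\|_\infty+\frac1N\Big)dt .
\]
\end{pro}

\begin{proof}
Let $n(t)=\lceil N\|F^\xbf(\cdot,t)-F^\ybf(\cdot,t)\|_\infty\rceil$. This
function is bounded, and
\begin{equation}\label{eq:sandwich}
x_{i-n(t)}(t)\le y_i(t)\le x_{i+n(t)}(t).
\end{equation}
For $k\in\Z$, set $\abf^k=\ybf\vee\sigma^k\xbf$ and
$\cbf^k=\abf^k\wedge\sigma^{k+1}\xbf$. Since
$\abf^k\vee\sigma^{k+1}\xbf=\abf^{k+1}$, inequality \eqref{eq:submod} gives
\[
S(\cbf^k)-S(\xbf)\le S(\abf^k)-S(\abf^{k+1}).
\]
We have $\abf^k=\ybf$ for $k\le-\max n$ and $\abf^k=\sigma^k\xbf$ for
$k\ge\max n$. Summing over $k$, we get
\begin{equation}\label{eq:telescope}
\sum_{k\in\Z}\big(S(\cbf^k)-S(\xbf)\big)\le S(\ybf)-S(\xbf),
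\end{equation}
where only finitely many terms are non-zero.

Note that $\sigma^k\xbf\le\cbf^k\le\sigma^{k+1}\xbf$. If $k\ge0$, then
$\cbf^k(t)=\sigma^k\xbf(t)$ whenever $k\ge n(t)$, by \eqref{eq:sandwich}. If
$k<0$, then $\cbf^k(t)=\sigma^{k+1}\xbf(t)$ whenever $k<-n(t)$. In particular,
these identities hold at $t=0$ and $t=T$, where $n=0$. Thus, Lemma
\ref{lem:layer} applies to $\phi=\sigma^{-k}\cbf^k-\xbf$ if $k\ge0$, and to
$\phi=\sigma^{-k-1}\cbf^k-\xbf$ if $k<0$. It yields
\[
S(\cbf^k)-S(\xbf)\ge-\eta\,\big|\{t:-n(t)\le k<n(t)\}\big| .
\]
By \eqref{eq:telescope}, $S(\xbf)-S(\ybf)\le2\eta\int_0^Tn(t)\,dt$. Dividing by
$N$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $F$ solve Problem \ref{prob:cont}, let $\ybf$ solve Problem \ref{prob:min},
and set $\Gamma=\Jd(\xbf)-\Jd(\ybf)\ge0$. By Lemma \ref{lem:critical}, both
$\xbf$ and $\ybf$ are critical. Lemma \ref{lem:values} gives
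\[
\J(F^\ybf)\le\I+C/N,\qquad \J(F^\xbf)\le\I+\Gamma+C/N .
\]
The midpoint of any two of the paths $F,F^\xbf,F^\ybf$ has end values in $\cC$
within $1/N$ of $F_0$ and $F_T$. By Lemma \ref{lem:data}, its cost is at least
$\I-C/N$. Therefore,
\begin{equation}\label{eq:three}
\D(F^\ybf,F)\le\frac CN,\qquad
\D(F^\xbf,F)+\D(F^\xbf,F^\ybf)\le C\Big(\Gamma+\frac1N\Big).
\end{equation}
Because $m^\ybf\le M$, the first inequality and \eqref{eq:defect} imply that
$\iint_{\{m>M\}}(m-M)^2m^{\theta-1}\le C/N$. This holds for all large $N$, so
$m\le M$. Using \eqref{eq:defect} again, we obtain
\begin{equation}\label{eq:L2gap}
\|m^\xbf-m\|_{L^2}^2\le C\Big(\Gamma+\frac1N\Big).
\end{equation}
In case (a), $\Gamma=0$. In cases (b) and (c), Proposition \ref{pro:layers},
Lemma \ref{lem:cdf}, and \eqref{eq:three} give
\[
\Gamma\le C\eta\Big(\Gamma+\frac1N\Big)^{1/2}.
\]
Hence, $\Gamma\le C\eta^2+1/N$. Now, \eqref{eq:upper} follows from
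\eqref{eq:L2gap} and Lemma \ref{lem:values}.
\end{proof}

\section{Pinned equilibria}\label{sec:lower}

In this section, we prove Theorem \ref{thm:lower}. As in the numerical tests of
\cite{DDGR}, we choose the motion first and recover a potential from it. Then,
we add a staircase that the particles do not feel. Throughout the section,
$0\le\alpha<1$, $F_0(x)=F_T(x)=x$, and the constants $c,C>0$ depend only on
$\alpha,\theta,T$. We set
\[
b=\frac{1+\alpha}{1+\alpha+\theta}\in(0,1),\qquad\text{so that}\qquad
\beta=\alpha(1-b),\qquad b(1+\theta)=1+\beta .
\]

\subsection{The trajectories}

\begin{pro}\label{pro:flow}
Let $2/N\le h\le1/7$ and $z_i=(i-\frac12)/N$. There is a smooth configuration
$\xbf$ with $x_{-i}=-x_i$ and the following properties.
\begin{itemize}
\item[(1)] $x_i(t)=i/N$ for $t\notin[T/4,3T/4]$.
\item[(2)] $c/N\le\ell_i(t)\le Ch$ for all $i$ and $t$.
\item[(3)] For $t\in[T/3,2T/3]$, at least $c/h$ indices $i\in\{1,\dots,N\}$
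satisfy $\ell_i(t)\ge ch$ and $\sin^2(2\pi z_i)\ge3/4$.
\item[(4)] The forces $f_i=N\big(p(R_{i+1})-p(R_i)\big)-\ddot x_i$ satisfy
\[
|f_k-f_i|\le C(x_k-x_i)^\alpha\qquad\text{for }i<k\le i+N .
\]
\end{itemize}
\end{pro}

\begin{proof}
\emph{Step 1: a change of time.} Let $\mu=1/(Nh)\in[7/N,1/2]$,
$\gamma=(1-\alpha)/2$, and $\lambda_*=b^{-1}\log(1/\mu)$. For
$0\le\lambda\le\lambda_*$, define
\[
\Lambda(\lambda)=\mu e^{b\lambda}+e^{-(1-b)\lambda}.
\]
Then $\Lambda\le2$, $|\Lambda'|\le\Lambda$, and
\begin{equation}\label{eq:finite}
\int_0^{\lambda_*}\Lambda^\gamma\,d\lambda
\le\frac1{b\gamma}+\frac1{(1-b)\gamma}.
\end{equation}
This is where we need $\alpha<1$. Fix a smooth $\chi_1:[0,T]\to[0,1]$ that is
supported in $[T/4,3T/4]$ and equals $1$ on $[T/3,2T/3]$. Define $\lambda(t)$ by
\[
\int_0^{\lambda(t)}\Lambda^\gamma=\chi_1(t)\int_0^{\lambda_*}\Lambda^\gamma .
\]
Differentiating twice and using \eqref{eq:finite}, we see that
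$\Lambda^\gamma\dot\lambda$ and
$\Lambda^\gamma\ddot\lambda+\gamma\Lambda^{\gamma-1}\Lambda'\dot\lambda^2$ are
bounded. Here and below, $\Lambda$ is evaluated at $\lambda(t)$. Because
$\Lambda\le2$, it follows that
\begin{equation}\label{eq:speed}
|\dot\lambda|+\dot\lambda^2+|\ddot\lambda|\le C\Lambda^{\alpha-1}.
\end{equation}
We set $\delta(t)=e^{-\lambda(t)}$. Thus, $\delta^{-b}\le1/\mu=Nh$ and
$\Lambda=(\mu+\delta)\delta^{-b}$.

\emph{Step 2: the gaps.} Fix a smooth non-decreasing $\Theta:\R\to\R$ with
$\Theta(s)=1$ for $s\le1$ and $\Theta(s)=s$ for $s\ge2$. Let
\[
d(z)=|\cos2\pi z|-\mu,\qquad
\zeta(z,t)=\delta(t)\,\Theta\Big(\frac{d(z)}{\delta(t)}\Big).
\]
Near the zeros of $\cos2\pi z$, we have $\zeta=\delta$, so $\zeta$ is smooth.
Moreover, $\Theta''(d/\delta)\ne0$ only where $\zeta\le2\delta$. Hence,
\begin{equation}\label{eq:zeta}
\max\{\delta,d/2\}\le\zeta\le2,\qquad |\zeta_z|\le C,\qquad
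|\zeta_{zz}|\le C/\zeta .
\end{equation}
With $\zeta_i=\zeta(z_i,t)$, we define the configuration by
\[
\xi_i=\zeta_i^{-b},\qquad \Sigma=\frac1N\sum_{i=1}^N\xi_i,\qquad
\ell_i=\frac{\xi_i}{N\Sigma},\qquad x_0=0 .
\]
The gaps in a period add up to $1$. Because $\ell_{1-i}=\ell_i$, we have
$x_{-i}=-x_i$. If $\chi_1(t)=0$, then $\delta=1$ and $\zeta\equiv1$, which gives
(1).

We claim that $c\le\Sigma\le C$. The lower bound follows from $\zeta\le2$. By
\eqref{eq:zeta}, and since $b<1$ and $\mu\le1/2$,
\[
\int_0^1\zeta^{-b}\,dz\le\mu\delta^{-b}
+C\int_\mu^1\frac{(r-\mu)^{-b}}{\sqrt{1-r^2}}\,dr\le C .
\]
The function $\zeta^{-b}$ is monotone on each quarter of $[0,1]$. Thus, its
Riemann sum $\Sigma$ differs from its integral by at most
$4\delta^{-b}/N\le4h$. This proves the claim, and (2) follows.

The set $\{d\le0\}\cap[0,1]$ consists of two intervals of length at least
$\mu/\pi$. Because $N\mu\ge7$, it contains at least $N\mu/\pi=1/(\pi h)$ of the
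points $z_i$. At these points, $\sin^2(2\pi z_i)\ge3/4$, and $\ell_i=h/\Sigma$
whenever $\chi_1(t)=1$. This gives (3).

\emph{Step 3: the accelerations.} We call $i$ \emph{active} at time $t$ if
$d(z_i)\le2\delta(t)$. A period contains at most
$N(\mu+2\delta)+2\le CN(\mu+\delta)$ active indices, and $\xi_i\le\delta^{-b}$.
Therefore, summing over one period,
\begin{equation}\label{eq:active}
\frac1N\sum_{i\text{ active}}\xi_i\le C\Lambda,\qquad
\sum_{i\text{ active}}\ell_i\le C\Lambda .
\end{equation}
We have $\log\xi_i=b\lambda-b\log\Theta(e^\lambda d(z_i))$. The first two
derivatives of this expression with respect to $\lambda$ are bounded, and they
vanish if $i$ is not active. By \eqref{eq:speed},
\[
|\dot\xi_i|+|\ddot\xi_i|\le C\xi_i\,\Lambda^{\alpha-1}\,
\mathbf 1_{\{i\text{ active}\}} .
\]
Together with \eqref{eq:active}, this gives
$|\dot\Sigma|+|\ddot\Sigma|\le C\Lambda^\alpha\le C$. Consequently,
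\[
|\ddot\ell_i|\le C\ell_i\big(1+\Lambda^{\alpha-1}
\mathbf 1_{\{i\text{ active}\}}\big).
\]
Let $i<k\le i+N$ and $s=x_k-x_i\le1$. Summing over the gaps between $x_i$ and
$x_k$, we obtain
\begin{equation}\label{eq:acc}
|\ddot x_k-\ddot x_i|\le Cs+C\Lambda^{\alpha-1}\min\{s,\Lambda\}\le Cs^\alpha .
\end{equation}

\emph{Step 4: the pressure.} Let $Q=\partial_z(\zeta^{1+\beta})$. By
\eqref{eq:zeta}, $|Q|\le C\zeta^\beta$ and $|Q_z|\le C\zeta^{\beta-1}$. Because
$R_i=\Sigma\zeta_i^b$ and $b(1+\theta)=1+\beta$,
\[
q_i:=N\big(p(R_{i+1})-p(R_i)\big)=p(\Sigma)\,N\int_{z_i}^{z_{i+1}}Q\,dz .
\]
Let $D=(k-i)/N$. On $[z_i,z_{k+1}]$, we have $|\zeta-\zeta_i|\le C_1D$ for some
$C_1\ge1$. If $\zeta_i\ge2C_1D$, the bound on $Q_z$ gives
$|q_k-q_i|\le CD\zeta_i^{\beta-1}$. Otherwise, the bound on $Q$ gives
$|q_k-q_i|\le CD^\beta$. In both cases,
\[
|q_k-q_i|\le CD(\zeta_i+D)^{\beta-1}
=C\Big(\frac D{(\zeta_i+D)^b}\Big)^\alpha
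\Big(\frac D{\zeta_i+D}\Big)^{1-\alpha}.
\]
On the other hand,
\[
x_k-x_i=\frac1{N\Sigma}\sum_{n=i+1}^k\zeta_n^{-b}\ge\frac{cD}{(\zeta_i+D)^b}.
\]
Hence, $|q_k-q_i|\le C(x_k-x_i)^\alpha$. This and \eqref{eq:acc} prove (4).
\end{proof}

\subsection{The potential}

Fix a smooth non-decreasing $\Psi:[0,1]\to[0,1]$ that vanishes near $0$ and
satisfies $\Psi(1-r)=1-\Psi(r)$. For $x_{i-1}(t)\le x\le x_i(t)$, let
$r=(x-x_{i-1})/\ell_i$, and define
\[
V^0_x(x,t)=f_{i-1}+(f_i-f_{i-1})\Psi(r),\qquad
P_x(x,t)=\sin(2\pi z_i)\,\ell_i^\alpha\,\Psi'(r),
\]
with $V^0(0,t)=P(0,t)=0$. Near the trajectory $x_i$, we have $V_x^0=f_i(t)$ and
$P_x=0$. Thus, $V^0$ and $P$ are smooth. The symmetry of $\xbf$ gives
$f_{-i}=-f_i$. Hence, $V_x^0$ and $P_x$ are odd and periodic, and $V^0$ and $P$
are even and periodic. Because $f_0=0$, Proposition \ref{pro:flow} yields
\begin{equation}\label{eq:Vbounds}
|V_x^0|\le C,\qquad |P_x|\le Ch^\alpha,\qquad
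|V^0_{xx}|+|P_{xx}|\le C\ell_i^{\alpha-1}\quad\text{on }[x_{i-1},x_i].
\end{equation}
The last inequality bounds the $\alpha$-H\"older quotients of $V^0_x$ and $P_x$
for two points in the same gap. For points in different gaps, we insert the
first and last particles between them and use (4) and $P_x(x_i,t)=0$. Therefore,
$V^0,P\in\V_{\alpha,K_0}$, where $K_0$ depends only on $\alpha,\theta,T$.

For every $\kappa\ge0$, the potential
\[
V=V^0+\kappa P
\]
satisfies $V_x(x_i,t)=f_i$. Thus, the same configuration $\xbf$ is critical for
all these potentials. Moreover, $V(\cdot,t)$ is affine near each particle. If
$\|\phi\|_\infty$ is small, then $\rho_i(\phi_i)=0$ in \eqref{eq:expansion}, and
\[
S(\xbf+\phi)-S(\xbf)\ge\frac12\sum_{i=1}^N\int_0^T\dot\phi_i^2\,dt .
\]
Hence, $\xbf$ is a strict local minimizer.

\begin{rem}
Since $V$ is even, the map $F(x,t)\mapsto-F(-x,t)$ preserves $\J$. It fixes the
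initial value $x$ and exchanges the terminal values $x+a$ and $x-a$. By
convexity, $a=0$ is optimal. Thus, in our examples, $m$ is also the optimal
density when only $m(\cdot,0)=m(\cdot,T)=1$ is prescribed.
\end{rem}

\subsection{The response of the continuum density}

\begin{pro}\label{pro:response}
There are $\kappa,c>0$, depending only on $\alpha,\theta,T$, with the following
property. If $N\ge8/T$, $2/N\le h\le1/7$, and $h^{2\alpha}\ge1/N$, then the
optimal density $m$ for $V=V^0+\kappa P$ satisfies
\[
\int_0^TW_1\big(m^\xbf(\cdot,t),m(\cdot,t)\big)\,dt\ge ch^\alpha .
\]
\end{pro}

\begin{proof}
Let $\J^0$ and $\I^0$ be the functional and the optimal value in Problem
\ref{prob:cont} for the potential $V^0$. The configuration $\xbf$ is critical for
$V^0$, and its gaps are at most $Ch$. By Theorem \ref{thm:upper}(b) and
\eqref{eq:interp},
\begin{equation}\label{eq:almost}
\J^0(F^\xbf)\le\I^0+Ch^{2\alpha}.
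\end{equation}

Fix a smooth $\chi:[0,T]\to[0,1]$ that vanishes at $0$ and $T$ and equals $1$ on
$[T/4,3T/4]$. For $s=h^\alpha/(4\pi)$, define
\[
F^\pm=F^\xbf\mp s\chi(t)\sin(2\pi F^\xbf).
\]
These paths are admissible in Problem \ref{prob:cont}, and their densities are
\[
m^\pm=m^\xbf\big(1\mp2\pi s\chi\cos(2\pi F^\xbf)\big)\ge m^\xbf/2 .
\]
On $[T/4,3T/4]$, the two derivatives of $F^\xbf$ are multiplied by the same
factor. Hence, there, the kinetic integrands of $F^+$ and $F^-$ add up to twice
that of $F^\xbf$. At other times, $F^\xbf=x$, and they are $O(s^2)$. The potential
term is linear, and $m^\xbf\le C$. By Taylor's formula for the congestion term,
\[
\J^0(F^+)+\J^0(F^-)\le2\J^0(F^\xbf)+Cs^2 .
\]
Using $\J^0(F^-)\ge\I^0$ and \eqref{eq:almost}, we get
\begin{equation}\label{eq:cost}
\J^0(F^+)\le\I^0+C_2h^{2\alpha}.
\end{equation}

Next, we compute what $F^+$ gains from $P$. In the $i$-th gap,
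$F^\xbf=z_i+(r-\frac12)/N$. Because $\Psi'$ is a probability density that is
symmetric about $1/2$,
\begin{align*}
\int_{x_{i-1}}^{x_i}P_x\sin(2\pi F^\xbf)\,dx
&=\sin^2(2\pi z_i)\,\ell_i^{1+\alpha}
\int_0^1\Psi'(r)\cos\frac{\pi(2r-1)}N\,dr\\
&\ge\tfrac12\sin^2(2\pi z_i)\,\ell_i^{1+\alpha}.
\end{align*}
Integrating by parts and using Proposition \ref{pro:flow}(3), we obtain
\begin{equation}\label{eq:gain}
\iint P\,(m^+-m^\xbf)=s\iint\chi\,P_x\sin(2\pi F^\xbf)\ge c_2h^{2\alpha}.
\end{equation}

The constants $C_2$ and $c_2$ do not depend on $\kappa$. We choose
$\kappa=2C_2/c_2$. Let $F$ be optimal for $V=V^0+\kappa P$. Then
\[
\I^0-\kappa\iint Pm\le\J^0(F)-\kappa\iint Pm\le\J^0(F^+)-\kappa\iint Pm^+ .
\]
By \eqref{eq:cost}, $\iint P\,(m^+-m)\le c_2h^{2\alpha}/2$. Hence,
\eqref{eq:gain} gives
\[
\frac{c_2}2h^{2\alpha}\le\iint P\,(m-m^\xbf)
\le\|P_x\|_\infty\int_0^TW_1(m^\xbf,m)\,dt .
\]
We conclude by \eqref{eq:Vbounds}.
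\end{proof}

\subsection{The equilibrium property}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We take $\kappa$ from Proposition \ref{pro:response} and set $K=(1+\kappa)K_0$,
so that $V\in\V_{\alpha,K}$. The choice $h=1/7$ proves (ii).

For (i), let $h=c_3N^{-\theta/(1+\alpha+\theta)}$. Since $\ell_n\le Ch$, we have
$N^\theta\ell_n^{1+\alpha+\theta}\le(Cc_3)^{1+\alpha+\theta}$. By
\eqref{eq:Vbounds}, we can fix $c_3>0$ so small that
\[
w''(\ell_n)=\theta N^{-\theta}\ell_n^{-2-\theta}
\ge\max_{[x_{n-1},x_n]}|V_{xx}(\cdot,t)|\qquad\text{for all $n$ and $t$.}
\]
The running cost of agent $i$ at a position $y\in(x_{i-1},x_{i+1})$ is
\[
w(y-x_{i-1})+w(x_{i+1}-y)-V(y,t).
\]
If $y\le x_i$, then $w''(y-x_{i-1})\ge w''(\ell_i)$. If $y\ge x_i$, then
$w''(x_{i+1}-y)\ge w''(\ell_{i+1})$. Thus, this cost is convex in $y$ on the whole
interval. Consequently, the functional of agent $i$ in Problem \ref{prob:nash}
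is convex. Because $x_i$ solves its Euler--Lagrange equation, it is a global
minimizer of that functional. Hence, $\xbf$ is a Nash equilibrium.

Since $2\beta<1$, the hypotheses of Proposition \ref{pro:response} hold for large
$N$. This gives the first inequality in (i). It also gives
$\|m^\xbf-m\|_{L^2}\ge cN^{-\beta}$. By \eqref{eq:L2gap},
$\Jd(\xbf)-\min\Jd\ge cN^{-2\beta}-1/N$, and the second inequality follows for
large $N$.
\end{proof}

Finally, we turn to the endpoint $\alpha=1$.

\begin{pro}\label{pro:endpoint}
Fix $0<\theta\le1$, $T>0$, and $F_0(x)=F_T(x)=x$. Suppose that there are
$C_*,a,\beta_*,N_*>0$ such that
\[
\int_0^TW_1(m^\xbf,m)\,dt\le C_*K^aN^{-\beta_*}
\]
for all $K\ge1$, $V\in\V_{1,K}$, $N\ge N_*$, and all Nash equilibria $\xbf$. Then
$\beta_*\le\theta/(2+\theta)$. Conversely, such an estimate holds with
$\beta_*=\theta/(2+\theta)$.
\end{pro}

\begin{proof}
The converse follows from Theorem \ref{thm:upper}(c) with
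$\epsilon=N^{-\theta/(2+\theta)}$. For the first statement, fix $\alpha<1$. By
\eqref{eq:Vbounds} and $\ell_i\ge c/N$, the potential in Theorem
\ref{thm:lower}(i) belongs to $\V_{1,K}$ with $K=CN^{1-\alpha}$. Letting
$N\to\infty$, we find
\[
\beta_*\le\frac{\alpha\theta}{1+\alpha+\theta}+a(1-\alpha).
\]
It remains to let $\alpha\to1$.
\end{proof}

\section{Conclusion}

We studied the particle approximation of \cite{DDGR} on the torus, for the
quadratic Hamiltonian, the coupling $m^\theta$ with $0<\theta\le1$, and planning
data bounded above and away from zero. In this setting, concavity of the
potential is not needed for the convergence of Nash equilibria, but their
uniqueness can fail without it. On sufficiently large balls of $C^{1,\alpha}$
with $\alpha<1$, the worst-case error of an equilibrium has the exact order
$N^{-\alpha\theta/(1+\alpha+\theta)}$. On the same balls, local minimization of
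the discrete functional gives no uniform accuracy. However, by Theorem
\ref{thm:upper}(b), the largest gap of a critical configuration provides an a
posteriori bound on its error.

We do not know whether a single potential can attain the worst-case order along
a sequence of values of $N$, or whether $N^{-\theta/(2+\theta)}$ is attained on a
fixed ball of $C^{1,1}$. The case $\theta>1$, where \eqref{eq:defect} no longer
controls the $L^2$ error, also remains open.

\end{document}
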